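# The minimax error of dynamic low-rank matrix sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

A low-rank matrix that changes slowly can be estimated from measurements pooled over time. Xu and Davenport studied this problem for a matrix with one fixed factor and one factor that performs a Gaussian random walk. We determine the best possible error in their matrix sensing model. For an $n_1\times n_2$ matrix of rank $r$, measured $m_0$ times at each of $d$ steps with noise level $\sigma_1$ and drift level $\sigma_2$, the minimax squared error has order
$$\frac{(n_1+n_2)r}{d}\sigma_1^2+n_2r\,\sigma_1\min(\sigma_1,\sigma_2)+\mathbf 1\{m_0<n_2r\}\frac{(n_2r)^2}{m_0}\sigma_2^2,$$
provided $m_0/(n_2r)$ stays away from $1$ and $n_2\gtrsim\log d$. Only $O((n_1+n_2)r)$ measurements are needed in total, and one per step is allowed. No assumption is made on the initial matrix. When the optimal averaging window is long, we also find the exact leading constant and attain it in polynomial time. Without measurement noise this constant is $e/4$.

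## 1 Introduction

Consider an $n_1\times n_2$ matrix $X$ of rank $r$, seen through linear measurements
$$y=\mathcal A(X)+z.$$
For Gaussian $\mathcal A$, order $(n_1+n_2)r$ measurements suffice for stable recovery, and the optimal error is known [2]. Less is known when $X$ moves while it is being measured.

Xu and Davenport [16] introduced a model in which the column space is fixed and the coefficients follow a random walk. Their estimator, locally weighted matrix smoothing (LOWEMS), fits one low-rank matrix to time-weighted data. Their sensing theorem [16, Theorem 3.4] requires order $\max(n_1,n_2)$ measurements at every step and comes with no lower bound. Li and Wakin [8] treat a related model of pairwise comparisons. Chen, Yang and Yao [3] analyze kernel smoothing for twice differentiable trajectories, a class that excludes random walks.

Two neighboring subjects each cover part of the problem. Column-wise sensing and multitask regression estimate a shared subspace, but have no dynamics [1, 10, 11, 13]. Adaptive filtering tracks a random walk in a known space, where errors proportional to $\sigma_1\sigma_2$ are classical [4, 6, 15]. Vakili and Hassibi [12] studied the associated random Riccati recursions through Stieltjes transforms, and we use this idea too.

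We determine the optimal error when the subspace and the moving coefficients are both unknown. To see the approach, take $X^t=u(v^t)^T$ of rank one. Only recent data are informative about the current $v^t$, whereas all the data are informative about $u$. A single set of weights cannot suit both. We therefore estimate a few long time averages of $X^t$, and then regress the recent data on their column space. The random walk itself guarantees that each $X^t$ is a bounded combination of these averages. As a result, no incoherence or condition number enters the bounds.

Section 3 gives an upper bound, a matching lower bound and the exact asymptotic constant. Section 4 describes the algorithms. Section 5 shows that LOWEMS can be worse than optimal by an unbounded factor, whatever its weights. It also shows that the drift term stated in [16, Theorem 3.4] is too small to hold for any estimator, so our results correct that theorem as well as strengthen it.

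We write $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_2$ for the Euclidean or operator norm, and $\mathcal A^*$ for an adjoint. For a matrix $Q$ with orthonormal columns, $P_Q^\perp=I-QQ^T$. The letters $C,c,D$ denote positive absolute constants, and a subscript $\gamma$ allows dependence on $\gamma$. The values of $C$ and $c$ may change between lines. Throughout,
$$k=n_2r,\qquad N=(n_1+n_2)r.$$

## 2 Problem formulation

We work in the sensing model of [16]:
$$X^t=U(V^t)^T,\qquad V^t=V^{t-1}+\epsilon^t,\qquad y^t=\mathcal A^t(X^t)+z^t\in\mathbb R^{m_0},\qquad t\le d. \tag{1}$$
Here $r\le\min(n_1,n_2)$, the matrix $U\in\mathbb R^{n_1\times r}$ has orthonormal columns, and $V^1\in\mathbb R^{n_2\times r}$ is arbitrary. Both $U$ and $V^1$ are unknown. The entries of $z^t$ are $\mathcal N(0,\sigma_1^2)$ and those of $\epsilon^t$ are $\mathcal N(0,\sigma_2^2)$. Each $\mathcal A^t$ is a Gaussian ensemble: $[\mathcal A^t(X)]_i=\langle A_i^t,X\rangle$, where $A_i^t$ has $\mathcal N(0,1/m_0)$ entries. All these random entries are independent.

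The goal is to estimate $X^d$, knowing $r,\sigma_1,\sigma_2$ and the operators.

**Definition 2.1.** The minimax error $\mathcal R^*$ is the infimum of all $u\ge0$ for which some estimator satisfies
$$\sup_{U,V^1}\mathbb P\big(\|\hat X^d-X^d\|_F^2>u\big)\le 1/10.$$

We assume $d\ge5$. For smaller $d$, the static bound of [2] already has the order given below.

Our estimator has an integer window length $1\le h\le d/5$. Set $\ell=h\lfloor d/(5h)\rfloor$, so that $d/10\le\ell\le d/5$. Split the first $4\ell$ times into four consecutive *epochs* $I_1,\dots,I_4$ of length $\ell$. The *anchor* is the matrix
$$M=[M_1,M_2,M_3,M_4]\in\mathbb R^{n_1\times4n_2},\qquad M_j=\frac1\ell\sum_{t\in I_j}X^t,$$
which has rank at most $r$. The iteration in Section 4 uses the first $4\ell$ steps to compute an estimate $\hat M$ of rank at most $r$. Let $\hat U$ have $r$ orthonormal columns whose span contains the columns of $\hat M$. We output
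$$\hat X^d=\hat U\hat H,\qquad \hat H=\arg\min_{H\in\mathbb R^{r\times n_2}}\sum_{t=d-h+1}^d\|y^t-\mathcal A^t(\hat UH)\|_2^2. \tag{2}$$

## 3 Recovery error bounds

The upper bounds rest on the following property of the trajectory. Set $\mu=200$.

**Proposition 3.1.** *With probability at least $1-3e^{-n_2/50}$, there are matrices $K^0,\dots,K^d$ of operator norm at most $\mu$, depending only on the trajectory, such that*
$$X^t=MK^t\quad(1\le t\le d),\qquad \sigma_2\sqrt{dn_2}\,U=MK^0.$$
*For $d\ge10$, the same holds when $M$ is the anchor of the subsequence $X^2,X^4,\dots$.*

On this event,
$$\max\Big\{\max_t\|P_{\hat U}^\perp X^t\|_F,\ \sigma_2\sqrt{dn_2}\,\|P_{\hat U}^\perp U\|_F\Big\}\le\mu\|P^\perp_{\hat U}M\|_F\le\mu\|\hat M-M\|_F. \tag{3}$$

### 3.1 Finite-sample setting

**Theorem 3.2.** *Suppose that $m_0h\ge Dk$ and $m_0d\ge DN$. Compute $\hat M$ by $i$ iterations of the algorithm in Section 4. With probability at least $1-Cde^{-cn_2}$, the estimator (2) satisfies*
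$$\|\hat X^d-X^d\|_F^2\le C\Big(\frac Nd\sigma_1^2+\frac kh\sigma_1^2+k(h-1)\sigma_2^2+4^{-i}\|M\|_F^2\Big).$$

The dimension $n_1$ is divided by the full horizon $d$, however fast the matrix moves. Only the $k$ moving parameters are affected by the short window. Optimizing over $h$ leads to our main result.

**Theorem 3.3.** *Fix $0<\gamma\le1/2$. Suppose that $m_0d\ge D_\gamma N$, $n_2\ge D_\gamma\log d$ and $|m_0-k|\ge\gamma k$. Then $c_\gamma R\le\mathcal R^*\le C_\gamma R$, where*
$$R=\frac Nd\sigma_1^2+k\sigma_1\min(\sigma_1,\sigma_2)+\mathbf 1\{m_0<k\}\frac{k^2}{m_0}\sigma_2^2. \tag{4}$$
*The upper bound holds with probability at least $1-C_\gamma de^{-c_\gamma n_2}$. The algorithm of Theorem 3.2 attains it, except possibly when both $k<m_0<Dk$ and $\sigma_2>\sigma_1$. If $\sigma_2\le\sigma_1$, the condition on $|m_0-k|$ can be dropped.*

In the exceptional range we attain (4) with a nonconvex program. The requirement on the total sample size is optimal in order: the proof shows that $\mathcal R^*=\infty$ if $\sigma_1>0$ and $m_0d<N/3$. The condition $n_2\gtrsim\log d$ is the one needed for the probability bound of [16] to be nontrivial.

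Two special cases help to read (4). If $\sigma_2=0$, it is the static rate for all $m_0d$ measurements. If $\sigma_1=0$, it shows a transition at $m_0=k$. Recovery is exact above the transition, and the error has order $k^2\sigma_2^2/m_0$ below it.

### 3.2 Long-window setting

Let $\sigma_2>0$. Pooling over time matters most when the natural window length
$$h_*=\frac k{m_0}+\frac{\sigma_1}{\sigma_2}$$
is large. In this regime we can identify the constant. Define
$$\nu=\Big(\frac{m_0\sigma_1}{k\sigma_2}\Big)^2,\qquad x_\nu=\frac{1+\sqrt{1+16\nu}}4,\qquad \Phi(\nu)=x_\nu^2e^{1/(2x_\nu)}-\nu,\qquad \Psi=\Phi(\nu)\frac{k^2\sigma_2^2}{m_0}.$$

**Theorem 3.4.** *Consider any sequence of problems with*
$$\log d=o(n_2),\qquad h_*\to\infty,\qquad \zeta:=\frac{Nh_*}{kd}\to0.$$
*Then $\mathcal R^*/\Psi\to1$. The refined estimator of Section 4 satisfies $\|\hat X^d-X^d\|_F^2/\Psi\to1$ in probability, uniformly in $U$ and $V^1$. Every estimator has squared error at least $(1-o_P(1))\Psi$, even if it is given $U$ and $V^1$.*

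Since $\nu=x_\nu^2-x_\nu/2$, we have $x_\nu\le\Phi(\nu)\le ex_\nu/2$, and hence $\Psi\asymp kh_*\sigma_2^2$. The two extremes are
$$\Psi=\frac e4\cdot\frac{k^2\sigma_2^2}{m_0}\quad(\sigma_1=0),\qquad\qquad \Psi\sim k\sigma_1\sigma_2\quad(\nu\to\infty).$$
The second is the classical Kalman tracking error. We are not aware of an earlier closed form for finite $\nu$, even with $U$ known.

## 4 An algorithm based on alternating fits and truncations

Divide the first $4\ell$ times into $T=4\ell/h$ consecutive blocks of length $h$. For a block $b$, define
$$\mathcal B_b(X)=h^{-1/2}(\mathcal A^t(X))_{t\in b},\qquad u_b=h^{-1/2}(y^t)_{t\in b}.$$
Start from $\hat M=0$ and repeat the following steps.

1. For each block, choose $K_b$ to minimize $\|u_b-\mathcal B_b(\hat MK)\|_2$ over $\|K\|_2\le\mu$. Set $\hat X_b=\hat MK_b$.
2. Average $\hat X_b+\mathcal B_b^*(u_b-\mathcal B_b\hat X_b)$ over the blocks of each epoch. Concatenate the four averages into a matrix $Y$.
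3. Replace $\hat M$ by a best approximation of $Y$ of rank at most $r$.

Steps 2 and 3 follow singular value projection [5]. Alternating local least squares with a shared gradient step is the scheme of AltGDmin [13]. The new ingredients are the anchor and the bound on $K_b$. They give convergence from zero while reusing the same samples at every iteration.

Step 1 is convex. Solving it to additive accuracy $\xi$ only adds $C\xi^2$ to the bound in Theorem 3.2. The number of iterations is logarithmic in the ratio of $\|M\|_F$ to the target accuracy, so the running time is polynomial.

The *refined estimator* of Theorem 3.4 has three stages.

- **Stage 1.** Run the iteration on the odd times, with $h=\lceil Dh_*\rceil$, until $4^{-i}\|M\|_F^2\le m_0h_*^2\sigma_2^2$. Perform Step 1 once more.
- **Stage 2.** For each of the first $4\ell$ even times $t$, let $\tilde X^t$ be the fit for the block containing $t-1$. Average $\tilde X^t+\mathcal A^{t*}(y^t-\mathcal A^t\tilde X^t)$ over each of the four even epochs and concatenate. Let $\hat U$ consist of the top $r$ left singular vectors.
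- **Stage 3.** Using the times after $t_0=\lceil4d/5\rceil$, compute the best linear unbiased estimator of $X^d$, that is, generalized least squares. Do so as if (1) held with $U=\hat U$ and noise variance $\tilde\sigma_1^2=\sigma_1^2+\sqrt\zeta\,\Psi/m_0$.

## 5 Comparisons with weighted smoothing

LOWEMS minimizes $\sum_tw_t\|\mathcal A^t(X)-y^t\|_2^2$ over matrices of rank at most $r$, where $w_t\ge0$ and $\sum_tw_t=1$. Write $n_{\max}=\max(n_1,n_2)$. Theorem 3.4 of [16] asserts the squared error bound
$$C_0n_{\max}r\sum_tw_t^2\big(\sigma_1^2+(d-t)\sigma_2^2\big)\qquad\text{when}\quad m_0\gtrsim n_{\max}\max\{1,r\|w\|_2^2\}. \tag{5}$$

*1) Sample complexity.* Since $\|w\|_2^2\ge1/d$, the condition in (5) implies both $m_0d\gtrsim N$ and $m_0\gtrsim n_{\max}$. Our algorithm needs only the first.

*2) The stated bound.* Suppose that $\sigma_2\ge\sigma_1$ and $m_0\ge Dk$. For any weights, (5) is at least $C_0n_{\max}r\sigma_1^2/(1+\log d)$. Our bound is $C(n_1/d+n_2)r\sigma_1^2$, which is smaller by a factor of order $d/\log d$ when $n_1\ge dn_2$.

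In other regimes, (5) cannot hold with $C_0$ independent of $d$. Take $n_1=n_2$, $w_t=1/d$ and $\sigma_1=\sqrt d\,\sigma_2$, with $n_2$ and $m_0$ large. Then (5) is at most $\frac32C_0k\sigma_2^2$, whereas Theorem 3.3 gives $\mathcal R^*\ge c\sqrt d\,k\sigma_2^2$. The discrepancy arises in Appendix D of [16]. There $\mathcal A^{t*}\mathcal A^t(u_0v_0^T)$ is treated as a centered matrix, although its mean is $u_0v_0^T$.

*3) Recovery error.* The actual error of LOWEMS can be computed in a limit. Let $\sigma_1,\sigma_2>0$ and $m_0\to\infty$. Then $\mathcal A^{t*}\mathcal A^t\to I$, and LOWEMS converges in law to the rank-$r$ truncation of $\sum_tw_tX^t+\sigma_1\|w\|_2Z$, with $Z$ standard Gaussian.

Next put $V^1=\lambda V_0$, with $V_0$ orthonormal, and let $\lambda\to\infty$. The truncation linearizes to the projection onto the tangent space at $UV_0^T$. This space has dimension $p=r(n_1+n_2-r)$ and contains the drift. With $W_t=\sum_{s\le t}w_s$, the limiting error is a centered Gaussian of total variance
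$$v=p\sigma_1^2\sum_tw_t^2+k\sigma_2^2\sum_tW_{t-1}^2.$$
Now $v\ge p\sigma_1^2\sum_t w_t^2$ and $v\ge2\sqrt{pk}\,\sigma_1\sigma_2\sum_t w_tW_{t-1}$. Since $\sum_tw_t^2+2\sum_tw_tW_{t-1}=1$,
$$v\ge\Big(\frac1{p\sigma_1^2}+\frac1{\sqrt{pk}\,\sigma_1\sigma_2}\Big)^{-1}.$$
For $\sigma_2\ll\sigma_1$, every choice of weights therefore loses asymptotically a factor of at least $\sqrt{(n_1+n_2-r)/n_2}$ against Theorem 3.4. This factor is about $\sqrt2$ for square matrices of small rank, and it is unbounded for tall matrices.

## 6 Conclusion

Estimating the two factors on different time scales attains the minimax rate for dynamic matrix sensing, and the exact minimax constant when the window is long. For $\sigma_2>\sigma_1$, we leave open the rate as $m_0/k\to1$, and an efficient optimal estimator for $k<m_0<Dk$. We have not treated the matrix completion model of [16].

## Appendix

The proofs use the following standard facts [7, 14].

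- **(F1)** For an $a\times b$ standard Gaussian matrix with $a\ge b$, each of the bounds $s_{\max}\le\sqrt a+\sqrt b+u$ and $s_{\min}\ge\sqrt a-\sqrt b-u$ fails with probability at most $e^{-u^2/2}$. Also $\mathbb E s_{\max}\le\sqrt a+\sqrt b$ and $\mathbb P(\chi_a^2>4a)\le e^{-a/2}$.
- **(F2)** (Bernstein.) Take $L$ independent variables, each a product of two centered Gaussians of variance at most $1$. Their average differs from its mean by more than $u$ with probability at most $2e^{-cL\min(u,u^2)}$.
- **(F3)** The unit ball of a $p$-dimensional normed space has a $\beta$-net of size at most $(1+2/\beta)^p$. It is contained in twice the convex hull of any $1/2$-net. The $a\times b$ matrices of rank at most $r$ and unit Frobenius norm have a $\beta$-net of size at most $(9/\beta)^{(a+b+1)r}$ [2, Lemma 3.1].
- **(F4)** (Anderson.) Among balls of a given radius, a centered Gaussian law gives the most mass to the ball centered at zero.

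### A Proof of Proposition 3.1

The case $\sigma_2=0$ is immediate, so let $\sigma_2>0$. Let $\bar V_j$ be the average of $V^t$ over $I_j$.

The difference $\bar V_2-\bar V_1$ is a combination of $\epsilon^2,\dots,\epsilon^{2\ell}$ whose coefficients sum to $\ell$. The squares of these coefficients therefore sum to at least $\ell/2$. The difference $\bar V_4-\bar V_3$ is an independent copy. Hence
$$\Xi=[(\bar V_2-\bar V_1)^T,(\bar V_4-\bar V_3)^T]\in\mathbb R^{r\times2n_2}$$
has i.i.d. centered Gaussian entries of variance at least $\ell\sigma_2^2/2\ge d\sigma_2^2/22$. For the even subsequence the variance is at least $\lfloor d/2\rfloor\sigma_2^2/10\ge d\sigma_2^2/22$. By (F1), with probability at least $1-e^{-n_2/50}$,
$$s_r(\Xi)\ge0.2\,\sigma_2\sqrt{dn_2/22}.$$

Lévy's inequality [7] states that $\mathbb P(\max_t\|V^t-V^1\|_2>u)\le2\,\mathbb P(\|V^d-V^1\|_2>u)$. Take $u=3\sigma_2\sqrt{dn_2}$ and apply (F1). With probability at least $1-2e^{-n_2/2}$, we get $\max_t\|V^t-\bar V_1\|_2\le6\sigma_2\sqrt{dn_2}$.

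We have $U\Xi=[M_2-M_1,M_4-M_3]=MJ$ for a fixed $J$ with $\|J\|_2=\sqrt2$. Writing $\Xi^+$ for the pseudoinverse,
$$U=MJ\Xi^+,\qquad X^t=M_1+MJ\Xi^+(V^t-\bar V_1)^T.$$
This gives $\|K^t\|_2\le1+30\sqrt{44}<200$ and $\|K^0\|_2\le5\sqrt{44}$. ∎

### B Proof of Theorem 3.2

We first show that the iteration contracts toward $M$, and then analyze (2). Set
$$q=m_0h,\qquad \delta^2=\frac{kT+N}{qT},\qquad \eta^2=m_0\sigma_1^2+4k(h-1)\sigma_2^2.$$
Let $X_b$ be the average of $X^t$ over block $b$, and let $e_b=u_b-\mathcal B_bX_b$. Let $G_b$ be the map $H\mapsto\mathcal B_b(UH)$, which is a $q\times k$ matrix with i.i.d. $\mathcal N(0,1/q)$ entries.

Write $\operatorname{av}_b$ for the average over blocks and $\|v\|_{\rm av}^2=\operatorname{av}_b\|v_b\|_F^2$. Define
$$\mathcal F=\big\{(QH_b)_{b\le T}:\ Q\in\mathbb R^{n_1\times r},\ \|Q\|_2\le1,\ \max_b\|H_b\|_F\le1\big\}.$$
If matrices of Frobenius norm at most $1$ have their columns in a common space of dimension $jr$, then the sequence is a sum of $j$ members of $\mathcal F$.

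**Lemma B.1.** *If $\delta\le2$, then with probability at least $1-Cde^{-ck}$ the following hold for all $F,F'\in\mathcal F$:*

- *(a) $|\operatorname{av}_b\langle F_b',(I-\mathcal B_b^*\mathcal B_b)F_b\rangle|\le C\delta$, and hence $\|\mathcal BF\|_{\rm av}\le C$;*
- *(b) $|\operatorname{av}_b\langle\mathcal B_bF_b,e_b\rangle|\le C\delta\eta$ and $\|e\|_{\rm av}\le2\eta$;*
- *(c) $\max_b\|G_b^TG_b-I\|_2\le C\delta$;*
- *(d) $\|U^T(I-\mathcal B^*\mathcal B)F\|_{\rm av}\le C\delta$.*

The proof is in Appendix C.

Since $qT\ge0.4\,m_0d$, the hypotheses give $\delta^2\le3.5/D$. We take $D$ large and work on the events of Proposition 3.1 and Lemma B.1. Averaging the matrices $K^t$ gives $X_b=MK_b^\circ$ with $\|K_b^\circ\|_2\le\mu$.

Let $\hat M$ be any matrix of rank at most $r$, and put $E=\hat M-M$ and $\rho=\|E\|_F$. The error after Step 1 is
$$\Delta_b=\hat X_b-X_b=EK_b+UH_b,\qquad H_b=U^TM(K_b-K_b^\circ).$$
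Both $(EK_b)_b$ and $(EK_b^\circ)_b$ lie in $\mu\rho(\mathcal F+\mathcal F)$. Since $K_b^\circ$ is feasible in Step 1, parts (a) and (b) give
$$\|u-\mathcal B\hat X\|_{\rm av}\le\|e-\mathcal B(EK^\circ)\|_{\rm av}\le C(\rho+\eta).$$
Moreover, $G_bH_b=e_b-(u_b-\mathcal B_b\hat X_b)-\mathcal B_b(EK_b)$. Together with (c), this yields
$$\|H\|_{\rm av}+\|\Delta\|_{\rm av}\le C(\rho+\eta). \tag{6}$$

Let $Z=[Z_1,\dots,Z_4]$ have rank at most $r$ and $\|Z\|_F\le1$. Set $F_b=Z_j$ for the blocks in epoch $j$. Then $F\in\mathcal F$, and
$$\tfrac14\langle Z,Y-M\rangle=\operatorname{av}_b\Big[\langle F_b,(I-\mathcal B_b^*\mathcal B_b)(EK_b)\rangle+\langle U^T(I-\mathcal B_b^*\mathcal B_b)F_b,H_b\rangle+\langle\mathcal B_bF_b,e_b\rangle\Big].$$
Bound the first term by (a), the second by (d) and (6), and the third by (b). The total is at most $C\delta(\rho+\eta)$.

The next iterate $\hat M^+$ is at least as close to $Y$ as $M$ is. Hence $\|\hat M^+-M\|_F^2\le2\langle\hat M^+-M,Y-M\rangle$. The matrix $\hat M^+-M$ is a sum of two orthogonal matrices of rank at most $r$, so
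$$\|\hat M^+-M\|_F\le C_1\delta(\rho+\eta).$$
Choose $D$ so that $C_1\delta\le1/2$. Then the iterates $\hat M^{(i)}$ satisfy, simultaneously for all $i$,
$$\|\hat M^{(i)}-M\|_F\le2^{-i}\|M\|_F+2C_1\delta\eta. \tag{7}$$
The first step also gives $\|M\|_F\le2\|\hat M^{(1)}\|_F+\eta$, so the number of iterations can be chosen from the data. An additive error $\xi$ in Step 1 replaces $\eta$ by $\eta+\xi$ throughout.

**Lemma B.2.** *Suppose that $q\ge(1+\gamma)k$ and that $\hat U$ depends only on the data up to time $d-h$. Put $\omega=\max_t\|P_{\hat U}^\perp X^t\|_F$. With probability at least $1-Cde^{-c_\gamma k}$, the estimator (2) satisfies*
$$\|\hat X^d-X^d\|_F^2\le C_\gamma\big(k\sigma_1^2/h+k(h-1)\sigma_2^2+\omega^2\big).$$

The proof is in Appendix D.

We have $\delta^2\eta^2\le(k/h+2.5N/d)\sigma_1^2+Ck(h-1)\sigma_2^2$. The theorem now follows from (3), (7) and Lemma B.2 with $\gamma=1/2$. ∎

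### C Proof of Lemma B.1

Apply (F3) separately to $Q$ and to $(H_b)_b$. This gives a set $\mathcal F_0\subset\mathcal F$ with
$$\mathcal F\subset4\operatorname{conv}\mathcal F_0,\qquad |\mathcal F_0|\le5^{n_1r+kT}\le e^{2qT\delta^2}.$$
Each quantity to be bounded is convex and positively homogeneous in each of $F,F'$. It therefore suffices to treat fixed members of $\mathcal F_0$, with failure probability $2e^{-5qT\delta^2}$.

*(a)* The quantity $\operatorname{av}_b\langle\mathcal B_bF_b',\mathcal B_bF_b\rangle$ is an average of $qT$ products as in (F2). Its mean is $\operatorname{av}_b\langle F_b',F_b\rangle$. Apply (F2) with $u=C\delta$, using $\delta\le2$.

*(b)* For $t\in b$, the matrix $U^T(X^t-X_b)$ has i.i.d. centered Gaussian entries of variance at most $(h-1)\sigma_2^2$. Outside an event of probability $de^{-k/2}$,
$$\|X^t-X_b\|_F^2\le4k(h-1)\sigma_2^2\qquad\text{for all }b\text{ and }t\in b. \tag{8}$$
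Condition on such a trajectory. The entries of $e_b=h^{-1/2}(\mathcal A^t(X^t-X_b)+z^t)_{t\in b}$ are then independent centered Gaussians of variance at most $\eta^2/q$. The chi-squared bound gives $\|e\|_{\rm av}\le2\eta$. Also,
$$\mathbb E\langle\mathcal B_bF_b,e_b\rangle=h^{-1}\sum_{t\in b}\langle F_b,X^t-X_b\rangle=0,$$
so (F2) applies as in (a).

*(c)* By (F1), the singular values of all the $G_b$ are within $2\sqrt{k/q}\le2\delta$ of $1$, except with probability $2Te^{-k/2}$.

*(d)* Write
$$U^T(I-\mathcal B_b^*\mathcal B_b)F_b=(I-G_b^TG_b)(U^TF_b)-G_b^T\mathcal B_b(P_U^\perp F_b).$$
Part (c) bounds the first term. For fixed $F$, the vectors $\mathcal B_b(P_U^\perp F_b)$ are independent of one another and of all the $G_b$. Condition on matrices $G_b$ satisfying (c). The second terms then form a centered Gaussian vector in $\mathbb R^{kT}$ with covariance at most $(C/q)I$. By (F1), its squared norm is at most $C(kT+N)/q=CT\delta^2$, except with probability $e^{-5(kT+N)}$. ∎

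### D Proof of Lemma B.2

Let $\bar X$ be the average of the last $h$ matrices. The bound (8) holds for this block with probability at least $1-he^{-k/2}$. Condition on such a trajectory and on $\hat U$. The last $h$ operators and noise vectors are independent of both.

Define $\mathcal B$ and $u$ for this block as in Section 4. Let $G$ be the map $H\mapsto\mathcal B(\hat UH)$, and put $e=u-G(\hat U^T\bar X)$. Since
$$X^t-\hat U\hat U^T\bar X=\hat U\hat U^T(X^t-\bar X)+P_{\hat U}^\perp X^t,$$
the entries of $e$ have variance at most $(\eta^2+\omega^2)/q$. Furthermore, $\mathbb E\,G^Te=h^{-1}\sum_t\hat U^T(X^t-\bar X)=0$.

By (F2) and a $1/2$-net in $\mathbb R^k$, we have $\|G^Te\|_2^2\le C(k/q)(\eta^2+\omega^2)$. By (F1), $s_{\min}(G)\ge c_\gamma$. Both bounds hold except with probability $Ce^{-c_\gamma k}$. The lemma follows from the identity
$$\hat X^d-X^d=\hat U\big[(G^TG)^{-1}G^Te\big]+\hat U\hat U^T(\bar X-X^d)-P_{\hat U}^\perp X^d. \qquad ∎$$

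### E Proof of Theorem 3.3

**Upper bound.** Read $\sigma_1/\sigma_2$ as $\infty$ if $\sigma_2=0$, and take
$$h=\max\big\{\lceil Dk/m_0\rceil,\ \lfloor\min(\sigma_1/\sigma_2,d/5)\rfloor\big\}.$$
Then $h\le d/5$ once $D_\gamma\ge10D$. Iterate until $4^{-i}\|M\|_F^2\le R$, or pass to a limit point of the iterates if $R=0$. Theorem 3.2 bounds the squared error by
$$C\big(N\sigma_1^2/d+k\sigma_1\min(\sigma_1,\sigma_2)+\mathbf 1\{m_0<Dk\}\,k^2\sigma_2^2/m_0\big).$$
This is at most $CR$ unless $k\le m_0<Dk$ and $\sigma_2>\sigma_1$.

In that remaining case, set $h=1$. Let $\hat U$ be any matrix with $r$ orthonormal columns for which some $\hat H^1,\dots,\hat H^T$ satisfy
$$\sum_{t\le T}\|y^t-\mathcal A^t(\hat U\hat H^t)\|_2^2\le4m_0T\sigma_1^2. \tag{9}$$

**Lemma E.1.** *Suppose that $m_0\ge(1+\gamma)k$ and $m_0d\ge D_\gamma N$. With probability at least $1-C_\gamma de^{-c_\gamma n_2}$, the constraint (9) is feasible, and every solution has $\|P_{\hat U}^\perp M\|_F^2\le C_\gamma m_0\sigma_1^2$.*

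The proof is in Appendix F. Since $m_0<Dk$, the first inequality in (3) and Lemma B.2 give squared error at most $C_\gamma k\sigma_1^2\le C_\gamma R$.

**Lower bound.** We may place a prior on $(U,V^1)$ and reveal side information. Suppose that $X^d$ then has a Gaussian posterior with covariance $P\ne0$. For $g\sim\mathcal N(0,P)$ we have $\mathbb Ee^{-\lambda\|g\|_2^2}\le(1+2\lambda\operatorname{tr}P)^{-1/2}$. Take $\lambda=1/(2u\operatorname{tr}P)$. By Markov's inequality and (F4), any estimator has squared error at most $u\operatorname{tr}P$ with probability at most $\sqrt{eu}$.

It therefore suffices to bound $\operatorname{tr}P$ from below with probability $0.9$. If $P$ is $p\times p$ and $\mathbb EP^{-1}\preceq jI$, then with that probability
$$\operatorname{tr}P\ge p^2/\operatorname{tr}P^{-1}\ge p/(10j). \tag{10}$$
We treat each nonzero term of (4) in turn.

*First term.* Reveal all the increments $\epsilon^t$. If $n_1\le2n_2$, fix $U$ and give $V^1$ i.i.d. $\mathcal N(0,\sigma_1^2/d)$ entries. Then (10) applies with $p=k\ge N/3$ and $j=2d/\sigma_1^2$.

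If $n_1>2n_2$, give $\Theta\in\mathbb R^{(n_1-r)\times r}$ the same prior. For a fixed orthonormal $V_0$, set
$$V^1=\lambda V_0,\qquad U=\begin{pmatrix}I\\ \Theta/\lambda\end{pmatrix}(I+\Theta^T\Theta/\lambda^2)^{-1/2}.$$
All the $V^t$ are known, and as $\lambda\to\infty$,
$$X^t-\begin{pmatrix}I\\0\end{pmatrix}(V^t)^T\longrightarrow\begin{pmatrix}0\\ \Theta\end{pmatrix}V_0^T\qquad\text{almost surely.}$$
Subtract the known part from the data and from the target. Since $\sigma_1>0$, the joint law of $\Theta$, the increments, the operators and the data converges in total variation to that of a Gaussian linear model in $\Theta$. In that model, (10) applies with $p=(n_1-r)r\ge N/3$ and the same $j$. The resulting bound transfers to large $\lambda$, uniformly over estimators.

If $m_0d<N/3$, either linear model has a nontrivial kernel. Increasing the prior variance then shows that $\mathcal R^*=\infty$.

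*Second term.* For $1\le h<d$, put $\theta=V^d-V^{d-h}$, which has covariance $h\sigma_2^2I_k$. Reveal $U$, the matrices $V^1,\dots,V^{d-h}$, and $\epsilon^t-\theta/h$ for $t>d-h$. These are independent of $\theta$. Each later $V^t$ equals a known matrix plus $\theta(t-d+h)/h$. Hence
$$\mathbb EP^{-1}\preceq\Big(\frac1{h\sigma_2^2}+\frac h{\sigma_1^2}\Big)I_k.$$
With $h=\lceil\sigma_1/\sigma_2\rceil$, we may take $j=3/(\sigma_1\min(\sigma_1,\sigma_2))$ in (10). If this $h$ is at least $d$, then $k\sigma_1\sigma_2\le2k\sigma_1^2/d$, and the first term suffices.

*Third term.* Let $m_0\le(1-\gamma)k$. Use the preceding construction with $h=\max\{1,\lfloor k/(2m_0)\rfloor\}$. At most $(1-\gamma)k$ measurements involve $\theta$, and on their kernel the posterior equals the prior. Thus
$$\operatorname{tr}P\ge\gamma kh\sigma_2^2\ge\gamma k^2\sigma_2^2/(4m_0).$$
Finally, if $\sigma_2\le\sigma_1$ and $m_0\ge k/2$, the third term is at most twice the second. So no condition on $|m_0-k|$ is needed when $\sigma_2\le\sigma_1$. ∎

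### F Proof of Lemma E.1

We may assume that $k$ exceeds a constant depending on $\gamma$, since otherwise the probability bound is empty. Here $\delta\le2$. We use the events of Proposition 3.1 and Lemma B.1(a), together with the event $\sum_{t\le T}\|z^t\|_2^2\le4m_0T\sigma_1^2$, on which the truth satisfies (9).

We need one more event. Put $a=3/(16\mu^2)$, and fix a small $\beta$ to be chosen below. Take a $\beta$-net of the operator norm ball in $\mathbb R^{n_1\times r}$, and a $\beta$-net of the $n_1\times4n_2$ matrices of rank at most $r$ and unit Frobenius norm. By (F3), there are at most $(9/\beta)^{5N}$ pairs $(Q_0,E_0)$ of net points.

Condition on the trajectory. For each pair, the space
$$\mathcal S_t=\operatorname{span}(E_0K^t)+\{Q_0H:H\in\mathbb R^{r\times n_2}\}$$
has dimension at most $k+1$. By (F1), there is $b_\gamma>0$ such that $\|\mathcal A^tZ\|_2\ge b_\gamma\|Z\|_F$ on $\mathcal S_t$, except with probability $e^{-c_\gamma m_0}$. Call $t$ *bad* for the pair if this fails.

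The times are independent, so at least $aT/2$ of them are bad with probability at most $2^Te^{-c_\gamma m_0aT/2}$. For $D_\gamma$ large, a union bound shows that every pair has fewer than $aT/2$ bad times, except with probability $e^{-c_\gamma m_0T}$.

Now take any solution of (9), and set $\Delta^t=X^t-\hat U\hat H^t$. Then $\|\mathcal A\Delta\|_{\rm av}\le4\sqrt{m_0}\,\sigma_1$. Suppose that $\rho=\|P_{\hat U}^\perp M\|_F$ is positive, and put $E=P_{\hat U}^\perp M/\rho$. Then $P_{\hat U}^\perp\Delta^t=\rho EK^t$.

The epoch averages of $EK^t$ are the four parts of $E$, so $\operatorname{av}_t\|EK^t\|_F^2\ge1/4$ by Jensen's inequality. Since $\|EK^t\|_F\le\mu$, at least $aT$ times have $\|EK^t\|_F\ge1/4$. At these times $\|\Delta^t\|_F\ge\rho/4$, and
$$\Delta^t/\|\Delta^t\|_F=\lambda_tEK^t+\hat UH^t,\qquad 0\le\lambda_t\le4,\quad\|H^t\|_F\le1.$$

Choose a net pair within $\beta$ of $(\hat U,E)$ and discard its bad times. At least $aT/2$ times remain. At these times put $F^t=\lambda_t(E-E_0)K^t+(\hat U-Q_0)H^t$, and put $F^t=0$ at all others. The $F^t$ have their columns in a common space of dimension at most $3r$, and $\|F^t\|_F\le(4\mu+1)\beta\le1/2$. Lemma B.1(a) gives $\|\mathcal AF\|_{\rm av}\le C\beta$.

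At each remaining time, $\Delta^t/\|\Delta^t\|_F-F^t$ lies in $\mathcal S_t$ and has norm at least $1/2$. Therefore
$$\frac{16\sqrt{m_0}\,\sigma_1}{\rho}\ge\frac{b_\gamma}2\sqrt{a/2}-C\beta.$$
Choosing $\beta$ small in terms of $\gamma$ completes the proof. ∎

### G Proof of Theorem 3.4

The proof reduces to the case of known $U$. Fix any sequence of parameters $(U,V^1)$. By passing to subsequences, we may assume that $\nu$ converges in $[0,\infty]$.

**Lemma G.1.** *Suppose that $U$ is known, that $k$, $h_*$ and $d/h_*$ tend to infinity, and that $\nu$ converges in $[0,\infty]$.*

- *(i) Every estimator has squared error at least $(1-o_P(1))\Psi$, even if $V^1$ is known.*
- *(ii) Let $\sigma_1>0$. There are events $\mathcal E$, determined by the maps $H\mapsto\mathcal A^t(UH)$, such that $\mathbb P(\mathcal E)\to1$ and the best linear unbiased estimator satisfies $\mathbb E[\|\hat X^d-X^d\|_F^2\mathbf 1_{\mathcal E}]\le(1+o(1))\Psi$.*

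The proof is in Appendix H. Part (i) is the lower bound of the theorem, so it remains to analyze the refined estimator.

*Stage 1.* The odd times follow (1) with drift variance $2\sigma_2^2$. Since $\zeta\to0$, the hypotheses of Theorem 3.2 eventually hold for them. Put $\eta_*^2=m_0h_*^2\sigma_2^2$, so that $\eta\le C\eta_*$. Let $\Gamma^t=X^t-\tilde X^t$ for the even times used in Stage 2. By (6), (7), (8) and $\mathbb E\|\epsilon^t\|_F^2=k\sigma_2^2$, the average of $\|\Gamma^t\|_F^2$ is $O_P(\eta_*^2)$.

*Stage 2.* Condition on the trajectory and the odd data. Index the $L=m_0\ell$ measurements of one even epoch by $i$, and let $\Gamma_i$ be the corresponding $\Gamma^t$. The error of the epoch average is
$$\frac1L\sum_i(\xi_iA_i-\Gamma_i),\qquad \xi_i=\langle A_i,\Gamma_i\rangle+\sqrt{m_0}\,z_i,$$
where the $A_i$ are independent standard Gaussian matrices. Put $v=\sum_i\mathbb E\xi_i^2=O_P(L\eta_*^2)$.

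Split each $A_i$ into its component along $\Gamma_i$ and an orthogonal part $A_i^\perp$. The components along $\Gamma_i$, together with the terms $-\Gamma_i$, form a centered sum of expected squared Frobenius norm at most $2v/L^2$. Given the $\xi_i$, the remainder $L^{-1}\sum_i\xi_iA_i^\perp$ is a centered Gaussian with covariance at most $L^{-2}\sum_i\xi_i^2\,I$. By Jensen's inequality and (F1), its expected operator norm is at most $(\sqrt{n_1}+\sqrt{n_2})\sqrt v/L$.

Let $M'$ be the even anchor, $Y'$ the concatenated averages, and $\hat M'$ the rank-$r$ truncation of $Y'$. Then
$$\|\hat M'-M'\|_F^2\le8r\|Y'-M'\|_2^2=O_P\Big(\frac{N\eta_*^2}{m_0d}\Big)=O_P(\zeta\Psi).$$
By (3), the event
$$\mathcal E_0=\big\{\|P_{\hat U}^\perp X^{t_0}\|_F^2+dn_2\sigma_2^2\|P_{\hat U}^\perp U\|_F^2\le\sqrt\zeta\,\Psi\big\}$$
has probability tending to $1$. Both $\hat U$ and $\mathcal E_0$ are determined by the history up to time $t_0$.

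*Stage 3.* Condition on a history in $\mathcal E_0$, and on the maps $G_t:H\mapsto\mathcal A^t(\hat UH)$ for $t>t_0$. For these times $\mathbb E\|P_{\hat U}^\perp X^t\|_F^2\le\sqrt\zeta\,\Psi$, and
$$y^t=G_t(\hat U^TX^t)+\tilde z^t,\qquad \tilde z^t=z^t+\mathcal A^t(P_{\hat U}^\perp X^t).$$
The increments of $\hat U^TX^t$ are independent and centered, with covariance at most $\sigma_2^2I$. Given the trajectory as well, the entries of the $\tilde z^t$ are independent and centered. They are therefore uncorrelated with one another and with the increments, and their variances are at most $\tilde\sigma_1^2$.

The error of a linear unbiased estimator is a linear function of the increments and the noise. Its mean square is thus at most its value in the model assumed by Stage 3. That model has parameter $\tilde\nu=\nu+\sqrt\zeta\,\Phi(\nu)$, and $\Phi(\tilde\nu)/\Phi(\nu)\to1$.

Apply Lemma G.1(ii) with horizon $d-t_0$, and add the error $P_{\hat U}^\perp X^d$. We find that
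$$Z=\Psi^{-1}\|\hat X^d-X^d\|_F^2\,\mathbf 1_{\mathcal E_0\cap\mathcal E}$$
satisfies $\mathbb EZ\le1+o(1)$. Part (i) gives $\mathbb E(1-Z)_+\to0$. Hence $\mathbb E|Z-1|\to0$. The sequence $(U,V^1)$ was arbitrary, so the convergence is uniform. ∎

### H Proof of Lemma G.1

Identify $(V^t)^T$ with a vector in $\mathbb R^k$. It is measured by an $m_0\times k$ matrix $G_t$ with i.i.d. $\mathcal N(0,1/m_0)$ entries. For (ii), it suffices to exhibit one linear unbiased estimator with the stated error on $\mathcal E$.

**Case I: $\nu$ has a finite limit.** In limiting formulas, $\nu$ denotes this limit. Here $\alpha=m_0/k\to0$ and $\alpha d\to\infty$.

Divide the state by $\sigma_2/\sqrt\alpha$ and the observations by $\sigma_2/\alpha$. The increments now have covariance $\alpha I$. Each observation is the inner product of the state with some $a\sim\mathcal N(0,I/k)$, plus noise of variance $\nu$. Write $\tau=k^{-1}\operatorname{tr}$. An error covariance $P$ in these units corresponds to mean squared error $\tau(P)k^2\sigma_2^2/m_0$.

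One step of the Kalman recursion [6] adds $\alpha I$ to $P$, and then applies $m_0$ updates
$$P\mapsto P'=P-\frac{Paa^TP}{\nu+a^TPa}.$$
The update is monotone in $P$, because $v^TP'v=\min_\beta\{(v-\beta a)^TP(v-\beta a)+\nu\beta^2\}$. For $x>0$, the matrix determinant lemma gives
$$\frac{\det(P'+xI)}{\det(P+xI)}=\frac{\nu+x\,a^TP(P+xI)^{-1}a}{\nu+a^TPa}. \tag{11}$$
Fix $\lambda\ge0$. Let $P(s)$ be the covariance after $\lfloor s/\alpha\rfloor$ steps, starting from $\lambda I$. Then $\|P(s)\|_2\le\lambda+s$.

*The limiting evolution.* Restrict $s$ to a bounded interval, which involves $O(k)$ measurements, and let $\varphi$ be continuously differentiable on $[0,\infty)$. Deleting one measurement changes each later conditional covariance by a matrix of rank at most one. By eigenvalue interlacing, it changes $\tau\varphi(P)$ by $O(1/k)$.

The bounded differences inequality [9] then gives $\mathbb P(|\tau\varphi(P)-\mathbb E\tau\varphi(P)|>u)\le2e^{-c'ku^2}$, where $c'$ depends on $\varphi$, $\lambda$ and the interval. By (F2), the same bound holds for $a^T\varphi(P)a-\tau\varphi(P)$ when $u\le1$ and $a$ is the next measurement vector. Both differences are therefore $o_P(1)$, uniformly over all the updates.

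A full time step, or any part of one, changes $\tau\varphi(P)$ by $O(\alpha)$. By Arzelà–Ascoli and a diagonal argument, every subsequence has a further subsequence along which the mean spectral laws of $P(s)$ converge, locally uniformly in $s$, to a weakly continuous family $\pi_s$. We work along such a subsequence. Define
$$p_s=\int y\,d\pi_s(y),\qquad g_s(x)=\int\frac{d\pi_s(y)}{x+y},\qquad \psi_s(x)=\nu+\int\frac{xy}{x+y}\,d\pi_s(y)=\nu+x-x^2g_s(x).$$

Over the last half unit of time, the recursion adds $(1/2+o(1))I$ and subtracts a matrix of rank at most $(1/2+o(1))k$. Hence $\pi_s([1/2,\infty))\ge1/2$ for $s\ge1$. In particular, $p_s$ and $\psi_s(x)$ are bounded away from zero for $s\ge1$ and fixed $x$.

Adding $\alpha I$ changes $\tau\log(P+xI)$ by $\alpha\,\tau((P+xI)^{-1})+O(\alpha^2)$. Each of the $\alpha k$ measurements in a step changes it by $1/k$ times the logarithm of (11). Summing and passing to the limit gives, for $S>1$,
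$$\int\log(x+y)\,d(\pi_S-\pi_1)(y)=\int_1^S\big[g_s(x)+\log\psi_s(x)-\log(\nu+p_s)\big]\,ds. \tag{12}$$

The inequality $\log\psi\le2\log x+\psi/x^2-1$ yields
$$g_s(x)+\log\psi_s(x)\le f(x):=\frac{\nu+x}{x^2}-1+2\log x, \tag{13}$$
with equality when $\psi_s(x)=x^2$. Since $x^3f'(x)=2x^2-x-2\nu$, the minimum of $f$ is attained at $x_\nu$, where it equals $\log(\nu+\Phi(\nu))$. The left side of (12) is bounded below as $S\to\infty$. Taking $x=x_\nu$, we conclude that
$$\liminf_{s\to\infty}p_s\le\Phi(\nu). \tag{14}$$

*Proof of (ii).* Apply ordinary least squares to $\lceil2/\alpha\rceil$ consecutive steps, to estimate the state at the last of them. Let $A$ be the stacked design. Each increment enters the observations through a copy of $A$ with some rows set to zero. The error covariance therefore has norm at most $(\nu+3\|A\|_2^2)/s_{\min}(A)^2$. By (F1), this is at most a constant $\lambda$ with probability tending to $1$.

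Continue for $\lfloor s/\alpha\rfloor$ steps with the Kalman filter started at covariance $\lambda I$, placing the steps so that they end at time $d$. The resulting estimator is linear and unbiased. On the event just described, its error covariance is at most $P(s)$.

By (14), we can choose $s$ so that $p_s$ is at most $\Phi(\nu)$ plus an arbitrarily small amount. Given the design, the best linear unbiased estimator thus has mean squared error at most $(1+o_P(1))\Psi$. This holds along a further subsequence of every subsequence, and hence along the full sequence. Part (ii) follows.

*Proof of (i).* Take $\lambda=0$. By monotonicity of the recursion, $\pi_s$ is stochastically increasing in $s$. By (14), $p_s$ increases to a finite limit $p_\infty$, and $\pi_s$ converges weakly to a law $\pi_\infty$ with $\pi_\infty([1/2,\infty))\ge1/2$.

The left side of (12) is now bounded, and the integrand on the right converges. Its limit must be zero, so
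$$\log(\nu+p_\infty)=g_\infty(x)+\log\psi_\infty(x)\qquad\text{for every }x>0.$$
The continuous function $\psi_\infty(x)/x^2$ tends to $\infty$ as $x\to0$ and to $0$ as $x\to\infty$. It equals $1$ at some $x$, and there (13) is an equality. Thus $\log(\nu+p_\infty)=f(x)\ge f(x_\nu)$, which means $p_\infty\ge\Phi(\nu)$.

Reveal the state at time $d-\lfloor s/\alpha\rfloor$. The final state then has a Gaussian posterior with covariance $P(s)$. For $g\sim\mathcal N(0,P(s))$, the variable $\|g\|_2^2/k$ has conditional mean $p_s+o_P(1)$ and conditional variance at most $2s^2/k$. Applying (F4) and then letting $s\to\infty$ proves (i).

**Case II: $\nu\to\infty$.** Here $h_*\sim\sigma_1/\sigma_2$, $k=o(m_0h_*)$ and $\Psi\sim k\sigma_1\sigma_2$. Put
$$W_t=\frac{e^{(t-1)/h_*}-1}{e^{(d-1)/h_*}-1},\qquad w_1=0,\qquad w_t=W_t-W_{t-1}\quad(t\ge2).$$
Summing geometric series gives
$$\sum_tw_t^2\sim\frac1{2h_*},\qquad \sum_tW_t^2\sim\frac{h_*}2,\qquad \sum_t(d-t)w_t^2=O(1),\qquad \max_tw_t=O(1/h_*).$$
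Since $k=o(m_0h_*)$, Bernstein's inequality for weighted sums [14] and a net give, in operator norm,
$$\sum_tw_tG_t^TG_t=I+o_P(1),\qquad \sum_tW_t^2G_t^TG_t=\tfrac12h_*\,(I+o_P(1)).$$

For (i), let $\theta=\sum_tw_t\epsilon^t/\sum_tw_t^2$. Reveal $V^1$ and all the differences $\epsilon^t-w_t\theta$, which are independent of $\theta$. Then $V^t$ is a known matrix plus $W_t\theta$, and $W_d=1$. The posterior precision of $\theta$ is
$$\sigma_2^{-2}\sum_tw_t^2\,I+\sigma_1^{-2}\sum_tW_t^2G_t^TG_t=\frac{I+o_P(1)}{\sigma_1\sigma_2}.$$
Part (i) follows from (F4) and the concentration of $\chi_k^2$.

For (ii), use least squares with weights $w_t$, and put $S_j=\sum_{t\le j}w_tG_t^TG_t$. The error is $S_d^{-1}b$, where
$$b=\sum_tw_tG_t^Tz^t-\sum_{j<d}S_j\epsilon^{j+1}.$$
Since $\mathbb E\|G_t^TG_t-I\|_F^2=k(k+1)/m_0$,
$$\mathbb E\|b\|_2^2=k\sigma_1^2\sum_tw_t^2+k\sigma_2^2\sum_{j<d}W_j^2+\frac{k(k+1)}{m_0}\sigma_2^2\sum_t(d-t)w_t^2\sim k\sigma_1\sigma_2.$$
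Taking $\mathcal E$ to be an event of probability tending to $1$ on which $\|S_d^{-1}\|_2\le1+o(1)$ completes the proof. ∎
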